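\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\spsp}{SP$^2$}
\newcommand{\share}{\mathit{share}}
\newcommand{\core}{\mathit{core}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\free}{\operatorname{free}}
\newcommand{\ceiling}[1]{\left\lceil{#1}\right\rceil}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Overlap-Aware Schedulability Analysis for Simultaneous
Progressing Switching in Real-Time Network-on-Chips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Simultaneous Progressing Switching (\spsp), a flow advances only
when it holds every link of its route. Ueter et al.\ analyzed the
fixed-priority protocol by reducing it to self-suspending tasks on one
processor. That reduction adds up the demands of all contending flows,
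even if they use different links and are forced to overlap in time.

For sporadic constrained-deadline flows with given priorities, we
prove a response-time bound that discounts this overlap. It holds for
arbitrary routes and contains the closed-form test of Ueter et al.\ as
a special case. On routes of $\eta$ links it accepts flow sets that
every uniprocessor reduction with unchanged execution times and
periods rejects at all speeds below $(1-\varepsilon)\eta$. It is
within a constant speedup of the best test that knows only the
lengths, periods, and response-time bounds of the contending flows. A
second polynomial-time test is within speedup $O(\rho)$ of the exact
test if no message is suspended for more than $\rho-1$ times its
worst-case length. Some restriction is needed: for $n$ flows on
general topologies, no polynomial-time test has speedup factor
$n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.
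\end{abstract}

\textbf{Keywords:} Network-on-Chip, Gang Scheduling, Response-Time
Analysis, Speedup Factor

\section{Introduction}

The cores of a many-core chip exchange messages over a network-on-chip
(NoC). A hard real-time application needs a proof that these messages
arrive in time. Such proofs are difficult for wormhole switching,
because a message can be spread over the routers in many ways.

Ueter et al.~\cite{sp2} removed this difficulty with \spsp, which
grants a flow its whole route or nothing. Their main result is a
sufficient test for fixed priorities. The flows that contend with the
flow under analysis become tasks on one processor, and contention
outside its route becomes self-suspension. The same approach underlies
stationary gang scheduling~\cite{gang}, where processors take the
place of links.

A route, however, can serve several contending flows at once. Shi and
Burns~\cite{shi} called this \emph{parallel interference} and showed
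that it makes exact analysis of wormhole networks NP-hard. Lu et
al.~\cite{lu} tried to exploit it, but their analysis assumed that
synchronous release is the worst case, which is false~\cite{shi}. For
sporadic flows it may seem that nothing can be gained, since releases
can be staggered to avoid overlap. We show that staggering fails when
the flows operate on different time scales, and we determine how much
this is worth.

\textbf{Contributions:} For sporadic constrained-deadline flows with
given fixed priorities, we answer three questions.
\begin{itemize}
\item \emph{Can the reduction to one processor be beaten?} Yes.
Theorem~\ref{thm:main} replaces transmission times by discounted
costs. It gains a factor arbitrarily close to the route length over
every reduction that keeps execution times and periods, including
those of \cite{sp2,gang} (Corollary~\ref{cor:gap}).
\item \emph{How much pessimism remains?} Only a constant speedup,
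relative to any test that sees just the lengths, periods, and
response-time bounds of the contending flows
(Theorem~\ref{thm:local}). If suspensions are at most $\rho-1$ times
the worst-case message length, a second polynomial-time test is within
$O(\rho)$ of the exact test (Theorem~\ref{thm:exact}). We know of no
earlier efficient test with a constant guarantee, even for $\rho=1$.
\item \emph{Is such a guarantee possible for all flow sets?} Not in
polynomial time on general topologies, unless $\mathrm P=\mathrm{NP}$.
The best possible factor is then $n^{1-o(1)}$ (Theorem~\ref{thm:hard}).
\end{itemize}

\section{System Model and Problem Definition}

\subsection{Messages and Sporadic Flows}

Time consists of slots $0,1,2,\ldots$. The flows $f_1,\ldots,f_n$ are
indexed by decreasing priority. Flow $f_i$ has a fixed route and
positive integer parameters $C_i\le D_i\le T_i$. Its messages are
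released at least $T_i$ slots apart, have relative deadline $D_i$, and
must hold the route for at most $C_i$ slots each. Thus $C_i$ includes
the time to fill the pipeline. As in gang scheduling, we allow any
positive integer message length up to $C_i$, regardless of the route.

Let $\share_k$ be the set of $j<k$ such that $f_j$ and $f_k$ have a
common link. In each slot, $f_k$ transmits its oldest pending message
if no flow of $\share_k$ transmits. Otherwise it is \emph{blocked}.
The contenders that are exposed to indirect contention are
\[
SS_k=\{j\in\share_k\mid \share_j\not\subseteq\share_k\}.
\]

\subsection{Problem Definition}

A flow set is \emph{schedulable} if no legal sequence of messages
causes a deadline miss. Running it \emph{at speed $s$} means
multiplying all periods and deadlines by $s$. This only removes
release patterns, so response-time bounds stay valid. A test has
\emph{speedup factor $s$} if it accepts only schedulable sets, and
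accepts at speed $s$ every set that is schedulable at speed~$1$. The
reference is therefore the exact test for the same protocol and
priorities. We write $[x]^+=\max\{x,0\}$.

\section{Existing Analytical Approaches}

\subsection{Summary of Existing Analyses}

Suppose that each $j\in\share_k$ has a response-time bound
$R_j\le T_j$. Corollary~1 of \cite{sp2} treats the flows of $SS_k$ as
tasks with suspension time $R_j-C_j$. Combined with the analysis of
Chen et al.~\cite{chen}, it shows that $f_k$ has response time at most
$t\le D_k$ if
\begin{equation}\label{eq:old}
C_k+\sum_{j\in\share_k}\ceiling{\frac{t+J_j}{T_j}}C_j\le t,
\end{equation}
where $J_j=R_j-C_j$ for $j\in SS_k$ and $J_j=0$ otherwise. Later work
tightened the suspension times~\cite{gang} and the jitter terms of the
uniprocessor analysis~\cite{jitter}. Rispo et al.~\cite{rispo} analyze
the more general bundled gang model. Sun et al.~\cite{sun} avoid
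indirect contention by restricting the processor assignment.

\subsection{Forced Overlap}

Any reduction to one processor that keeps $C_j$ and $T_j$ rejects
$f_k$ if $\sum_{j\in\share_k}C_j/T_j\ge1$, however well it treats
suspension. The network has no such limit.

\begin{example}\label{ex}
Let $f_1$ and $f_2$ use one link each, with $(C_1,T_1)=(2,4)$ and
$(C_2,T_2)=(20,40)$. Let $f_3$ use both links, with $C_3=10$. The
utilizations of $f_1$ and $f_2$ add up to $1$, so \eqref{eq:old} has
no solution. Yet $f_2$ pauses for at least $20$ slots after a
full-length message, and $f_1$ can fill only half of such a pause.
\qed
\end{example}

Combining events of different scales multiplicatively is a known idea
in Diophantine approximation. See the use of the local lemma by Peres
and Schlag~\cite{peres} and the Cantor sets of Badziahin and
Velani~\cite{bv}, whose recurrences ours resemble. We also use the
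fluid queue of network calculus~\cite{nc}, and rounding to powers of
two as in point patrolling~\cite{ks}.

\section{Overlap-Aware Scheduling Analysis}

We give each slot a weight that represents its value to $f_k$. The
weight is spread evenly over time, so that a later contender can
destroy only little of it. Throughout this section, $R_j\le T_j$ is a
valid integer response-time bound for each $j\in\share_k$.

\begin{definition}[Discounted Cost]
Fix $A\subseteq\share_k$. For $j\in\share_k$, in order of
nondecreasing periods, let
\begin{equation}\label{eq:d}
d_j=\min\Bigl\{C_j,\Bigl[R_j-\!\!\sum_{l\in A,\,2T_l<R_j}\!\!
\Bigl(\frac{R_j}{T_l}-2\Bigr)d_l\Bigr]^+\Bigr\}.
\end{equation}
Put $\alpha=1-\sum_{j\in A}d_j/T_j$ and $\beta=2\sum_{j\in A}d_j$. \qed
\end{definition}

\begin{lemma}\label{lem:weight}
Let $\alpha\ge0$. In every schedule, the slots have weights
$\mu(t)\in[0,1]$ such that
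\begin{enumerate}
\item $\mu(t)=0$ whenever a flow of $A$ transmits;
\item $\mu(I)\ge\alpha|I|-\beta$ for every interval $I$;
\item the slots used by one message of any $j\in\share_k$ have total
weight at most $d_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort $A$ by period, and let $\alpha_i,\beta_i$ be the values of
$\alpha,\beta$ for its first $i$ flows. We construct
$1=\mu_0\ge\mu_1\ge\cdots\ge0$ such that $\mu_i$ vanishes when one of
these flows transmits, and
\begin{equation}\label{eq:two}
\bigl|\mu_i(I)-\alpha_i|I|\bigr|\le\beta_i\quad\text{for all intervals }I.
\end{equation}

Let $i(j)$ be the number of $l\in A$ with $2T_l<R_j$. A message of
$f_j$ uses at most $C_j$ slots within a window of length $R_j$. Once
$\mu_{i(j)}$ exists, \eqref{eq:two} bounds the weight of these slots by
\[
\min\{C_j,\ \alpha_{i(j)}R_j+\beta_{i(j)}\}=d_j,
\]
and later weights are no larger. This will give property 3.

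Let $f_j$ be the $i$-th flow of $A$. Then $i(j)<i$, since
$R_j\le T_j$. Obtain $\sigma$ from $\mu_{i-1}$ by setting it to zero
where $f_j$ transmits. An interval $I$ meets at most $|I|/T_j+2$
windows of $f_j$, so $\sigma(I)\ge\alpha_i|I|-\beta_i$. Define
$Q(0)=0$ and
\begin{align*}
\mu_i(t)&=\min\{\sigma(t),\,Q(t)+\alpha_i\},\\
Q(t+1)&=Q(t)+\alpha_i-\mu_i(t).
\end{align*}
Then $Q(t+1)=[Q(t)+\alpha_i-\sigma(t)]^+$, and hence
\[
Q(t)=\max_{s\le t}\bigl(\alpha_i(t-s)-\sigma([s,t))\bigr)\in[0,\beta_i].
\]
Now $\mu_i([s,t))=\alpha_i(t-s)+Q(s)-Q(t)$ gives \eqref{eq:two}.
Finally, take $\mu=\mu_{|A|}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $R_j\le T_j$ bound the response time of each $j\in\share_k$, and
let $A\subseteq\share_k$. Put $J_j=R_j-d_j$ for $j\in SS_k$ and
$J_j=0$ otherwise. If a positive integer $t\le D_k$ satisfies
\begin{equation}\label{eq:new}
C_k+\sum_{j\in A}\Bigl(\frac{t}{T_j}+2\Bigr)d_j
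+\!\!\sum_{j\in\share_k\setminus A}\!\ceiling{\frac{t+J_j}{T_j}}d_j\le t,
\end{equation}
then the response time of $f_k$ is at most $t$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:new} implies $\alpha>0$, so
Lemma~\ref{lem:weight} applies. Consider a message of $f_k$ released
at $r$. By induction, its predecessors are complete at $r$. Let
$t_0\le r$ be the latest time at which no flow of
$\share_k\setminus SS_k$ has an earlier message still pending. In each
slot of $[t_0,r)$, some such flow $f_j$ is pending. Either $f_j$ or a
flow of $\share_j\subseteq\share_k$ transmits in that slot.

Let $I=[t_0,t_0+t)$ and $j\in\share_k\setminus A$, and put
$p=\ceiling{(t+J_j)/T_j}\ge1$. We claim that $f_j$ uses weight at most
$pd_j$ in $I$. This is clear if at most $p$ of its messages transmit
in $I$, which is always so for $j\notin SS_k$. Otherwise let $m>p$
messages do so. Then
\[
(m-1)T_j<t+R_j\le pT_j+d_j\le(p+1)T_j,
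\]
so $m=p+1$. The first and last of them are released at least $pT_j$
apart. Together they use at most $t+R_j-pT_j\le d_j$ slots of $I$. The
other $p-1$ messages cost at most $d_j$ each, which proves the claim.

By \eqref{eq:new}, the slots of $I$ in which no flow of $\share_k$
transmits have weight at least $C_k$. So there are at least $C_k$ of
them, and none precedes $r$. The message completes by $t_0+t\le r+t$.
\end{proof}

For $A=\emptyset$, \eqref{eq:new} is exactly \eqref{eq:old}. For
$A=\share_k$ and $\alpha>0$, it gives the closed form
$t=\ceiling{(C_k+\beta)/\alpha}$. In Example~\ref{ex} we get $d_1=2$
and $d_2=14$, so $f_3$ has response time at most $280$ if
$D_3\ge280$.

\section{Worst-Case Release Patterns}\label{sec:patterns}

To show that little pessimism remains, we need release patterns that
nearly attain our bounds. This section builds them as interval
coverings. We use the constants
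\[
q=3/5,\qquad\theta=16/15,\qquad c=2^{13}.
\]

Fix $f_k$, and let $L=L_k$ be the power of two with $D_k<L\le2D_k$.
Let $\tau_j^*$ be the least power of two that is at least $2T_j$, and
put $\tau_j=\min\{\tau_j^*,L\}$. A \emph{family} is a set
$H\subseteq\share_k$ with a \emph{width} $w_j$ for each $j\in H$,
which is a power of two with $1\le w_j\le\tau_j/2$. Put
$u_j=w_j/\tau_j$.

An interval $[ix,(i+1)x)$ with integer $i$ is \emph{aligned}. The
\emph{frames} of $j$ are the aligned intervals of length $\tau_j$. To
\emph{place} $j$ is to choose an aligned interval of length $w_j$ and
repeat it with period $\tau_j$. The copies are the \emph{cells} of
$j$. We repeatedly use that powers of two, laid side by side in
nonincreasing order, occupy aligned intervals and hit every multiple
of the largest one that their sum reaches.

\begin{definition}[Groups]
Let $x_0=1$. Let $x_g$ be the least power of two in $(x_{g-1},L]$ for
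which the \emph{group}
\[
\Gamma_g=\{j\in H\mid x_{g-1}\le w_j,\ \tau_j\le x_g\}
\]
satisfies $\sum_{j\in\Gamma_g}u_j\ge1$. If there is none, stop, and
put $G=g-1$ and $x_{G+1}=2L$. Let $g(x)$ be the largest $g\le G$ with
$x_g\le x$. Put $a(j)=g(w_j)$ and $b(j)=g(\tau_j/2)\ge a(j)$. Let
$U_{a,b}$ be the sum of $u_j$ over all $j$ with $a(j)=a$ and $b(j)=b$.
The family is \emph{light} if
\[
C_k\le q^GL,\quad U_{b,b}\le2,\quad U_{a,b}\le2q^{b-a-1}\ \ (a<b).
\]
\end{definition}

\begin{lemma}\label{lem:groups}
The groups can be placed, with every cell in the first half of its
frame, so that $\Gamma_{a+1},\ldots,\Gamma_b$ leave at most a fraction
$q^{b-a}$ of each aligned interval of length $x_b$ uncovered, for all
$0\le a\le b\le G$.
\end{lemma}

\begin{proof}
The groups are disjoint. Place the flows of one group successively,
and let $y$ be the fraction not yet covered by this group. For the
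next flow $j$, the $1/(2u_j)$ permitted placements partition the first
halves of its frames. These contain uncovered density at least
$y-\frac12$. The best placement therefore leaves $y'$ with
$y'-\frac12\le(1-2u_j)(y-\frac12)$. In the end
$y\le\frac12+\frac12e^{-2}<q$.

Whether $\Gamma_g$ covers a slot depends only on the binary digits
$\log_2x_{g-1},\ldots,\log_2x_g-1$ of its index. Different groups use
disjoint digits, so their uncovered fractions multiply.
\end{proof}

Fix these placements. For a power of two $x\le L$, an \emph{$x$-plan}
consists of the groups with $x_g\le x$, together with arbitrary
placements of some \emph{extra} flows that satisfy $w_j\le x<\tau_j$.
All its cells have length at most $x$.

\begin{lemma}\label{lem:plan}
If a family is not light, some plan leaves fewer than $C_k$ slots of
$[0,L)$ uncovered.
\end{lemma}

\begin{proof}
If $C_k>q^GL$, take all groups.

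Suppose $U_{b,b}>2$. Then $b<G$, and by the minimality of $x_{b+1}$,
the flows with $\tau_j=x_{b+1}$ have $\sum u_j>1$. Their cells, laid
side by side, cover their common frame. This is an $(x_{b+1}/2)$-plan.

Suppose $U_{a,b}>2q^{b-a-1}$ with $a<b$, and put $y=x_{a+1}$ and
$x=x_b$. In each period $x$, the groups $\Gamma_{a+2},\ldots,\Gamma_b$
leave $M$ aligned intervals of length $y$ uncovered, where
$My\le q^{b-a-1}x$. We may assume $M\ge1$. The flows counted in
$U_{a,b}$ have $w_j<y\le x<\tau_j$ and will be the extra flows.

Split those of width $w$ into \emph{teams} with $\sum x/\tau_j=1$ and
a remainder of sum below $1$. For each team, the integers can be
partitioned into one residue class modulo $\tau_j/x$ per member. So a
team can cover any prescribed aligned interval of length $w$ in every
period $x$. The widths of all teams add up to more than
\[
xU_{a,b}-y>2My-y\ge My,
\]
because the powers of two below $y$ sum to less than $y$. The teams
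therefore fill all $M$ intervals.
\end{proof}

For light families, the supply decays slowly from group to group.

\begin{lemma}\label{lem:decay}
Take a light family and numbers $e_j\ge0$. Put
$\gamma_b=1-\sum_{\tau_j\le x_b}e_j$, so that $\gamma_0=1$. Let $P(b)$
denote the statement that $\gamma_i\le\theta\gamma_{i+1}$ for all
$i<b$. Then $P(b)$ implies
\begin{equation}\label{eq:burst}
\gamma_b\ge\theta^{-b}\quad\text{and}\quad
\sum_{\tau_j\le x_b}e_j\tau_j\le x_b\gamma_b/7.
\end{equation}
Moreover, $P(G+1)$ holds if, for every $j$, $P(b(j))$ implies
\begin{equation}\label{eq:hyp}
e_j\le(20/c)\,u_j\,\gamma_{[a(j)-13]^+}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $P(b)$. Then $\gamma_i\le\theta^{b-i}\gamma_b$ for $i\le b$,
which gives $\gamma_b\ge\theta^{-b}$. The sum in \eqref{eq:burst} is
at most
\[
\sum_{i<b}\frac{x_{i+1}\gamma_i}{16}
\le\frac{\theta x_b\gamma_b}{16}\sum_{i\ge0}\Bigl(\frac\theta2\Bigr)^i
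=\frac{x_b\gamma_b}{7}.
\]
If $b\le G$, then \eqref{eq:hyp} and lightness give
\begin{align*}
\gamma_b-\gamma_{b+1}
&\le\frac{20}{c}\theta^{13}\gamma_b\sum_{a\le b}U_{a,b}\theta^{b-a}\\
&\le\frac{20}{c}\theta^{13}\Bigl(2+\frac{2\theta}{1-q\theta}\Bigr)\gamma_b
\le\frac{\gamma_b}{16}.
\end{align*}
The last step uses $\theta^{13}<2.4$ and that the bracket is below
$8$. Hence $P(b+1)$ holds, and induction completes the proof.
\end{proof}

\section{Analytical Advantages}

\subsection{Comparison with Uniprocessor Reductions}

Theorem~\ref{thm:main} accepts any valid bounds $R_j$. One can
therefore keep, for each flow, the smallest of its bounds and those of
any earlier analysis, and never do worse than that analysis. We now
show that the gain is unbounded.

\begin{lemma}\label{lem:sep}
Let $K\ge2$. Suppose that $R_j=C_j=(1-1/K)T_j$ for all $j\in A$, and
that consecutive periods in $A$ differ by a factor of at least
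$12K^2$. Then $\alpha\ge(2K)^{-|A|}$.
\end{lemma}

\begin{proof}
Number $A$ by period. We show inductively that $\alpha_{i-1}>0$ and
$\beta_{i-1}\le\alpha_{i-1}T_i/(2K)$, which is clear for $i=1$. By
\eqref{eq:d},
\[
d_i\le\alpha_{i-1}C_i+\beta_{i-1}\le\bigl(1-\tfrac1{2K}\bigr)\alpha_{i-1}T_i .
\]
Hence $\alpha_i\ge\alpha_{i-1}/(2K)$, and
$\beta_i\le3\alpha_{i-1}T_i\le6K\alpha_iT_i\le\alpha_iT_{i+1}/(2K)$.
\end{proof}

\begin{corollary}\label{cor:gap}
For all integers $\eta,K\ge2$, there is a flow set on a line of $\eta$
links that Theorem~\ref{thm:main} accepts at speed $1$, but that every
uniprocessor reduction with unchanged $C_j$ and $T_j$ rejects at all
speeds up to $(1-1/K)\eta$. It has implicit deadlines, rate-monotonic
priorities, and no indirect contention.
\end{corollary}

\begin{proof}
For $j\le\eta$, let $f_j$ use only link $j$, with $T_j=(12K^2)^j$ and
$C_j=(1-1/K)T_j$. Let the last flow use all links and have length $1$.
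By Lemma~\ref{lem:sep}, it is accepted if its period and deadline are
large enough. Its contenders have total utilization $(1-1/K)\eta/s$ at
speed $s$.
\end{proof}

\subsection{Comparison with All Local Tests}

The \emph{interface} of $f_k$ consists of $C_k$, $D_k$, and the
triples $(C_j,R_j,T_j)$ for $j\in\share_k$, where $C_j\le R_j\le T_j$.
A test is \emph{local} if it reads only the interface and is safe for
every flow set with that interface. Theorem~\ref{thm:main} with
$A=\share_k$ is local. Tests that also read $SS_k$ or the routes are
not.

\begin{theorem}\label{thm:local}
If any local test accepts an interface, then Theorem~\ref{thm:main}
with $A=\share_k$ accepts it at speed $c=2^{13}$. This holds even for
local tests that are required to be safe only on two-row meshes with
XY routing.
\end{theorem}

\begin{proof}
\emph{Widths.} Let $H=\share_k$. Let $w_j$ be the largest power of two
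$w\le\min\{R_j,L/2\}$ with $wq^{g(w)}\le C_j$. The value $w=1$
qualifies. All candidates are at most $\tau_j/2$, and $g(w)$ depends
only on flows with $\tau_l\le w$. So the widths are well defined in
order of increasing $\tau_j$.

\emph{A network with this interface.} Route $f_k$ along one row. Each
contender $f_j$ has deadline $T_j$, uses its own link of that row, and
then turns into its own column link. Add $R_j-C_j$ auxiliary flows of
higher priority on that column link, each with length $1$ and with
period and deadline $T_j$. All these flows meet their deadlines, and
the worst-case response time of $f_j$ is exactly $R_j$. Since a local
test accepts, $f_k$ meets its deadline in this network.

Every plan can be realized here within $[0,L)$. Release a full-length
message of $f_j$ at the start of each of its cells. The groups with
$x_g\le w_j$ belong to the plan and leave at most
$w_jq^{g(w_j)}\le C_j$ slots of the cell uncovered. Choose
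$[w_j-C_j]^+\le R_j-C_j$ of the slots that they cover, at the same
positions in every cell of $j$. Release a different auxiliary flow in
each chosen slot. Then $f_j$ transmits in all other slots of its cell.
These releases are legal, since either $\tau_j\ge2T_j$ or $j$ has only
one cell in $[0,L)$. The chosen slots lie in strictly shorter cells.
By induction on the width, $f_k$ is blocked in every covered slot.

Lemma~\ref{lem:plan} now shows that the family is light. We also have
\begin{equation}\label{eq:alt}
R_j\le2w_j\quad\text{or}\quad C_j\le2w_jq^{a(j)}.
\end{equation}
Indeed, if both fail, maximality forces $w_j=L/2$. Then $R_j>L$ and
$C_j>Lq^{g(L/2)}$. The construction above, applied to the groups with
$x_g\le L/2$ and to $[0,L)$ as a single cell of $j$, would block $f_k$
throughout $[0,L)$.

\emph{Acceptance.} Compute $d_j$ with the periods $cT_j$. Put
$\hat T_j=\min\{T_j,L/2\}$ and $e_j=d_j/(c\hat T_j)$. Note that
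$2\hat T_j\le\tau_j<4\hat T_j$, and so $2d_j\le ce_j\tau_j$.

Assume $P(b(j))$ and let $h=[a(j)-13]^+$. We claim that
$d_j\le3w_j\gamma_h$. In the second case of \eqref{eq:alt}, this
follows from $q^{a(j)}\le\gamma_{a(j)}\le\gamma_h$. In the first case
it is clear for $h=0$. For $h>0$ we have $cx_h\le x_{a(j)}\le w_j$. So
every $l$ with $\tau_l\le x_h$ has $\hat T_l=T_l$ and $2cT_l\le R_j$.
Keeping only these terms in \eqref{eq:d} and using \eqref{eq:burst},
\[
d_j\le R_j\gamma_h+cx_h\gamma_h/7\le3w_j\gamma_h .
\]

Thus $e_j\le12u_j\gamma_h/c$, and Lemma~\ref{lem:decay} gives
$P(G+1)$. With $\gamma=\gamma_{G+1}\ge q^G/\theta$, we get
$\alpha\ge\gamma$ and $\beta\le2cL\gamma/7$. For $t=cD_k\ge cL/2$,
\[
\alpha t-\beta\ge\tfrac3{14}cL\gamma\ge q^GL\ge C_k,
\]
which is \eqref{eq:new}.
\end{proof}

\subsection{Comparison with the Exact Test}

A local test cannot tell whether the delay $R_j-C_j$ is caused by
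flows that block $f_k$ anyway. Our second test uses this information.

\begin{definition}[Suspension Ratio]
Let $\core_j$ be the set of $l\in\share_j$ such that $l\in\share_k$
for every $k$ with $j\in\share_k$. The oldest pending message of $f_j$
is \emph{suspended} if it is blocked although no flow of $\core_j$
transmits. For an integer $\rho\ge1$, a schedule has \emph{ratio
$\rho$} if each message of each $f_j$ is suspended in at most
$(\rho-1)C_j$ slots. A flow set has ratio $\rho$ if all its schedules
do. \qed
\end{definition}

If all sets $SS_k$ are empty, then $\core_j=\share_j$ and the ratio is
$1$. A \emph{node} is a pair $\nu=(k,H)$ with
$H\in\{\core_k,\share_k\}$. The definition of $\core$ gives
\begin{equation}\label{eq:closed}
j\in H\ \Longrightarrow\ \core_j\subseteq H
\end{equation}
for both choices of $H$.

\emph{The check.} Process $k=1,\ldots,n$. For each node $(k,H)$,
reject if some $j\in H$ has $w_j>L_k/2$, or if the family $H$ with the
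widths computed so far is not light. Then let $w_k$ be the largest
power of two $w\le L_k/2$ with $wq^{g(w)}\le C_k$, where $g$ belongs
to the node $(k,\core_k)$. Accept if no node rejects.

The families are well defined, since $w_j\le L_j/2\le T_j$. By
maximality if $w_k<L_k/2$, and by lightness otherwise,
\begin{equation}\label{eq:width}
w_kq^{g(w_k)}\le C_k\le2w_kq^{g(w_k)}.
\end{equation}

\begin{lemma}\label{lem:reject}
If the check rejects, the flow set is not schedulable.
\end{lemma}

\begin{proof}
Let $(k,H)$ reject. If some $w_j>L_k/2$, start with the single cell
$[0,w_j)\supseteq[0,L_k)$. Otherwise start with the cells in $[0,L_k)$
of an $x$-plan from Lemma~\ref{lem:plan}. Keep the inclusion-maximal
cells, and only one of several equal ones. Inside each kept cell of a
flow $j$, put the groups of $(j,\core_j)$ with $x_g\le w_j$. Again
keep the maximal cells, and continue recursively. This gives a forest
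of cells, whose flows lie in $H$ by \eqref{eq:closed}.

The \emph{own} slots of a cell are those outside its children. A cell
of $j$ has at most $C_j$ of them, by \eqref{eq:width} and
Lemma~\ref{lem:groups}. At the start of each cell that has own slots,
release a message whose length is their number.

We check that these releases are legal. This is clear for a flow that
occurs only at the top level. If $j$ occurs deeper, then $\tau_j^*$ is
at most the length of a top-level cell, so $j$ is not an extra flow.
Hence each cell of $j$ lies in the first half of a frame of length
$\tau_j^*$, and this frame lies in the parent of the cell. Here the
whole horizon counts as the parent of the top level. Suppose that two
cells of $j$ lie in one frame. Their parents are distinct and both
contain the frame, so one is an ancestor of the other. A child of the
outer parent then contains the whole frame. This contradicts the
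maximality of the outer cell of $j$. The cells of $j$ thus lie in
different frames, and their starts are more than $\tau_j^*/2\ge T_j$
apart.

The cells containing a given slot form a chain. By \eqref{eq:closed},
the flow of the deepest one has priority over all others in the chain
and shares a link with each. By induction on time, every message
transmits exactly in its own slots. So $f_k$ is blocked in all covered
slots, and a full-length message released at $0$ misses its deadline.
\end{proof}

Assume from now on that the check accepts. For a node $\nu=(k,H)$ and
$j\in H$, put $\pi_j=c\tau_j/4\le cT_j$ and $Z_\nu=cL_k/4$. For powers
of two $z\ge1$, define
\[
\varphi_\nu(z)=1-\!\!\sum_{j\in H,\,\pi_j\le z}\!\!e_j,\qquad
e_j=\frac{5w_j[\varphi_\nu(w_j)]^+}{\pi_j}.
\]
This is a recursion, since $w_j<\pi_j$. We write $\varphi_j$ for the
function of the node $(j,\core_j)$.

We have $\varphi_\nu(w_j)\le\gamma_{[a(j)-13]^+}$, because
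$\tau_l\le x_{a(j)-13}$ implies $\pi_l\le w_j$. Thus \eqref{eq:hyp}
holds, and Lemma~\ref{lem:decay} gives $P(G+1)$. The flows with
$\pi_j=z$ all have the same value $b(j)$. Therefore
\begin{equation}\label{eq:slow}
\varphi_\nu(z)\ge\varphi_\nu(z/2)/\theta>0 .
\end{equation}
Also $\varphi_\nu(z)\ge\gamma_{g(z)+1}\ge q^{g(z)}/\theta$. With
\eqref{eq:width} and lightness, this yields
\begin{equation}\label{eq:size}
C_j\le3w_j\varphi_j(w_j),\qquad C_k\le Z_\nu\varphi_\nu(Z_\nu).
\end{equation}

Now let $j\in H$ and $z\le w_j$. Then $z<\min\{L_j,L_k\}$, so the
nodes $\nu$ and $(j,\core_j)$ agree on which $l\in\core_j$ have
$\pi_l\le z$, and on these values $\pi_l$. For powers of two
$y\le z\le w_j$,
\begin{equation}\label{eq:mono}
\varphi_j(y)/\varphi_j(z)\le\varphi_\nu(y)/\varphi_\nu(z).
\end{equation}
To see this, use induction on $z$ and write
\[
\frac{\varphi_\nu(z)}{\varphi_\nu(z/2)}
=1-\sum_{l\in H,\,\pi_l=z}\frac{5w_l}{z}\,
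\frac{\varphi_\nu(w_l)}{\varphi_\nu(z/2)}.
\]
By \eqref{eq:closed} and the induction hypothesis, this sum is at
least the corresponding sum for $\varphi_j$. This settles $y=z/2$, and
multiplying gives \eqref{eq:mono}.

The next definition describes nested busy intervals in continuous
time. The jobs of each flow $j$ are released at least $cT_j$ apart.

\begin{definition}[Nest]
Let $I$ be a finite union of intervals, with measure $|I|$ and
$\comp(I)$ components. A \emph{nest} for $(k,H)$ on $I$ is a finite
forest of \emph{pieces} with the following properties.
\begin{itemize}
\item Each piece is a nonempty intersection of $I$ with an interval.
It is labeled by a job of some flow $j$, released at some time $r$,
and lies in $[r,r+cT_j)$. No job labels two pieces.
\item The roots are disjoint and have flows in $H$.
\item The children of a piece of $j$ are disjoint subsets of it, have
flows in $\core_j$, and leave at most $C_j$ of its measure uncovered.
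\end{itemize}
Let $\free$ be the measure of the part of $I$ outside the roots. \qed
\end{definition}

\begin{lemma}\label{lem:nest}
For every nest for $\nu$ and every power of two $1\le z\le Z_\nu$,
\begin{equation}\label{eq:nest}
\free\ge\varphi_\nu(z)\bigl(|I|-z\comp(I)\bigr)-\sum\chi_\nu(j,z).
\end{equation}
The sum runs over the pieces, at any depth, whose flow $j$ has
$\pi_j>z$, and
\[
\chi_\nu(j,z)=\begin{cases}
5w_j\varphi_\nu(w_j)&\text{if }w_j<z,\\
\varphi_\nu(z)\bigl(C_j/\varphi_j(z)+2z\bigr)&\text{if }w_j\ge z.
\end{cases}
\]
\end{lemma}

\begin{proof}
We use induction on $z$, and for fixed $z$ on the flow index of $\nu$.
For $z=1$, all functions $\varphi$ equal $1$ and every piece is
charged at least $C_j$. Each covered point lies in the uncovered part
of some piece, so \eqref{eq:nest} holds.

Let $z\ge2$. Call a piece \emph{big} if $w_j\ge z$. Let
$B_1,\ldots,B_p$ be the big pieces without a big ancestor, and let
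$I_0=I\setminus\bigcup_iB_i$. Their endpoints cut $I$ at no more than
$2p$ places, so
\begin{equation}\label{eq:comp}
\comp(I_0)+\sum_i\comp(B_i)\le\comp(I)+2p .
\end{equation}

Delete the $B_i$ and their descendants, and intersect the remaining
pieces with $I_0$, dropping empty ones. This gives a nest on $I_0$
with the same value of $\free$. Apply \eqref{eq:nest} to it at level
$z/2$. All its pieces have $w_j\le z/2$, so \eqref{eq:size} gives
$\chi_\nu(j,z/2)\le\chi_\nu(j,z)$. A flow with $\pi_j=z$ has at most
$|I_0|/z+2\comp(I_0)$ pieces. The charges of these flows thus total at
most $\Delta(|I_0|+2z\comp(I_0))$, where
$\Delta=\varphi_\nu(z/2)-\varphi_\nu(z)$. By \eqref{eq:slow},
$\frac12\varphi_\nu(z/2)+2\Delta\le\varphi_\nu(z)$. Hence
\begin{equation}\label{eq:rest}
\free\ge\varphi_\nu(z)\bigl(|I_0|-z\comp(I_0)\bigr)-\Sigma_0,
\end{equation}
where $\Sigma_0$ is the part of the sum in \eqref{eq:nest} that comes
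from the remaining pieces.

Let $B_i$ belong to flow $j$. Its descendants form a nest for
$(j,\core_j)$ on $B_i$ with $\free\le C_j$. Apply \eqref{eq:nest} to
this nest at level $z$, and multiply by $\varphi_\nu(z)/\varphi_j(z)$.
By \eqref{eq:mono}, each multiplied charge is at most the charge
$\chi_\nu$ of the same piece. Therefore
\[
0\ge\varphi_\nu(z)\Bigl(|B_i|-z\comp(B_i)-\frac{C_j}{\varphi_j(z)}\Bigr)-\Sigma_i,
\]
where $\Sigma_i$ is the part of the sum in \eqref{eq:nest} that comes
from the descendants of $B_i$. Add these inequalities to
\eqref{eq:rest} and use \eqref{eq:comp}. The terms left over for each
$B_i$ are exactly its charge.
\end{proof}

\begin{lemma}\label{lem:accept}
If the check accepts, every schedule of ratio $\rho$ at speed $c\rho$
meets all deadlines.
\end{lemma}

\begin{proof}
Define a virtual system. At each release of $f_k$, each node $(k,H)$
receives a job of length $\rho C_k$ with the same deadline. The node
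runs its oldest job whenever no node $(j,\core_j)$ with $j\in H$ has a
pending job.

Suppose first that all jobs meet their deadlines. We show, by
induction on priority and release time, that a message completes no
later than each of its jobs. While the job of $(k,H)$ runs, no flow of
$H$ has a pending message. So the message of $f_k$, if still pending,
transmits or is suspended. Of these $\rho C_k$ slots, at most
$(\rho-1)C_k$ are suspensions, and the message completes.

It remains to show that the jobs meet their deadlines. Divide all
times by $\rho$, so that lengths are $C_j$, periods $cT_j$, and
deadlines $cD_j$. Take the least $k$ for which a node $\nu=(k,H)$
misses a deadline, and its first such job, released at $r$. We build a
nest on $I=[r,r+cD_k)$.

Assign each instant of $I$ to the earliest-released pending job of the
nodes $(j,\core_j)$ with $j\in H$, if there is one. Ties are broken in
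a fixed order. Each job receives an interval, possibly empty, and the
nonempty ones are the roots. Inside a piece of $j$, repeat this with
$\core_j$ in place of $H$. The job of a piece runs wherever the
children leave it uncovered, so that part has measure at most $C_j$.
The piece lies within $cT_j$ of the job's release, since the job meets
its deadline.

Every piece ends when its job completes or when $I$ ends. For roots
this is clear. For children it follows by induction, since just before
a job of $j$ completes, no job from $\core_j$ is pending. Two pieces
of one job would therefore intersect, and one would descend from the
other. This is impossible, as descendants have strictly higher
priority. So we have a nest.

Apply Lemma~\ref{lem:nest} with $z=Z_\nu$. No piece is charged, and
$|I|\ge2Z_\nu$. By \eqref{eq:size},
$\free\ge Z_\nu\varphi_\nu(Z_\nu)\ge C_k$. The job thus meets its
deadline, a contradiction.
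\end{proof}

\begin{theorem}\label{thm:exact}
For sporadic constrained-deadline flow sets with given priorities and
a known suspension ratio $\rho$, there is a polynomial-time test with
speedup factor $2^{13}\rho$. In particular, the factor is constant for
flow sets without indirect contention.
\end{theorem}

\begin{proof}
Divide all periods and deadlines by $c\rho$ and round down. Reject if
now some $D_j<C_j$, and otherwise run the check. Every schedule of the
input is a schedule of the rounded set at speed $c\rho$, with
deadlines that are no later. So the test is safe by
Lemma~\ref{lem:accept}. If the input is a schedulable set at speed
$c\rho$, the division recovers that set, and the check accepts by
Lemma~\ref{lem:reject}. The check only compares sums over polynomially
many powers of two, so it runs in polynomial time.
\end{proof}

\section{Limits of Efficient Analysis}

Test \eqref{eq:old} has speedup factor at most $3n$. Indeed, in a
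schedulable set $C_j\le\min\{D_k,T_j\}$ for $j\in\share_k$. At speed
$3n$ and $t=3nD_k$, each term of its sum is then at most
$(D_k/T_j+2)C_j\le3D_k$. Without a bound on suspension, this is
essentially the best possible.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon>0$. For $n$ implicit-deadline flows on general
topologies, with given priorities and parameters in binary, it is
NP-hard to distinguish sets that are schedulable at speed $1$ from
sets that are unschedulable at speed $s=\ceiling{n^{1-\varepsilon}}$.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$ and let $\delta=\varepsilon/3$. For graphs on
$v$ vertices, it is NP-hard to distinguish independence number at most
$v^\delta$ from at least $v^{1-\delta}$~\cite{zuck}. We pass to
induced matchings by the product argument of Chalermsook et
al.~\cite{cln}.

Let $p=\ceiling{1/\delta}$ and $N=v^p$. Call two $p$-tuples of
vertices adjacent if they are adjacent in some coordinate. This raises
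the independence number to the power $p$. Form a bipartite graph on
two copies of the tuples, joining equal or adjacent tuples. Its
induced matchings that join only equal tuples correspond to
independent sets of tuples. An induced matching has at most $pv$ other
edges: two edges that are adjacent in the same coordinate cannot have
the same left vertex in that coordinate. So the largest induced
matching has size at most $m=\ceiling{(p+1)N^\delta}$ or at least
$N^{1-\delta}$. Number both sides $1,\ldots,N$.

\emph{Construction.} Let $n=3N+2$ and
\begin{gather*}
\Theta=4^{N+1}48^N,\qquad D=2(8N+5)4^m\Theta,\\
W=sD,\qquad\Pi=(2N+4)W .
\end{gather*}
In decreasing priority, the flows are
\begin{itemize}
\item $N$ \emph{clocks}, where clock $i$ has $(C,T)=(48^i/2,48^i)$;
\item $N$ \emph{relays} and then $N$ \emph{gates}, with $(C,T)=(W,\Pi)$;
\item a \emph{holder} with $(C,T)=(\Theta,\Pi)$;
\item a \emph{victim} with $(C,T)=(1,D)$.
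\end{itemize}
Clock $i$ conflicts with relay $i$ and with the victim. Relay $i$
conflicts with gate $y$ if $iy$ is an edge of the bipartite graph. The
holder conflicts with all gates and with the victim. To realize this,
give each conflicting pair its own link, and join the links of each
flow into a path by private links. All numbers have polynomially many
bits.

\emph{Small matchings, speed $1$.} Clocks are never blocked. A relay
is blocked in at most $3W$ of any $4W$ slots. In $\Pi$ slots, each
relay or gate that meets its deadlines transmits for at most $2W$
slots. Hence relays, gates, and the holder all meet their deadlines.
By Lemmas~\ref{lem:weight} and~\ref{lem:sep} with $K=2$, for any set
$X$ of clocks, an interval of length $\ell$ contains at least
\begin{equation}\label{eq:clocks}
4^{-|X|}\ell-2\cdot48^N
\end{equation}
slots in which no clock of $X$ transmits.

Consider a window of length $D$ of the victim. In it, the relays, the
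gates, and the holder have at most $4(2N+1)$ releases and completions
in total. So their set of pending messages is constant on a
subinterval $I$ of length $2\cdot4^m\Theta$. If the holder never
transmits in $I$, then \eqref{eq:clocks} for all clocks gives the
victim a slot.

Suppose that the holder transmits in $I$. In that slot, every pending
gate is blocked by a pending relay. Choose a minimal set $X$ of
pending relays that contains a neighbor of every pending gate. By
minimality, each relay of $X$ has a gate with no other neighbor in
$X$. These pairs form an induced matching, so $|X|\le m$. Whenever the
clocks of $X$ are all silent in $I$, the relays of $X$ transmit, all
pending gates are blocked, and the holder transmits. By
\eqref{eq:clocks}, this gives one holder message more than $\Theta$
slots, which is impossible. So the set is schedulable.

\emph{Large matchings, speed $s$.} Take an induced matching of size
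$\kappa\ge N^{1-\delta}$. Release its clocks periodically with
independent uniform phases. After all of them have started, release
the matched relays and gates, the holder, and the victim together. All
messages have full length. The victim's window has length $W$, and the
relays and gates stay pending throughout it. A gate then transmits
exactly when the clock of its matched relay does. So the holder, while
pending, transmits exactly when all clocks are silent.

The expected number of such slots in the window is at most
$We^{-\kappa/(2s)}$. For large $N$ this is below $\Theta$, because
$2s\ln(W/\Theta)=O(N^{1-2\delta})$. For some phases, the holder
therefore stays pending throughout the window. The victim is blocked
in every slot, by a clock or by the holder, and misses its deadline.
\end{proof}

\section{Implementation Considerations}

Both tests are offline analyses of the unchanged protocol. They also
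apply to stationary gang tasks. With $A=\share_k$,
Theorem~\ref{thm:main} takes $O(n^2)$ arithmetic operations per flow.
The denominators divide the product of the periods, so the numbers
have polynomial size. Any $A$ is safe, and a natural choice is to try
each prefix of $\share_k$ in period order.

The constant $2^{13}$ has not been optimized, and it does not enter
inequality \eqref{eq:new}. The test of Theorem~\ref{thm:exact} does
contain it, so that test is mainly of theoretical interest. We have
not evaluated either test experimentally.

\section{Conclusion}

Reducing a route to one processor can cost a factor equal to its
length, because contenders on different time scales must overlap.
Discounting this overlap gives a bound that extends the test
of~\cite{sp2} and is optimal among local tests up to a constant
speedup. With a bounded suspension ratio, a constant speedup relative
to the exact test is achievable in polynomial time. With unbounded
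suspension on general topologies it is not, unless
$\mathrm P=\mathrm{NP}$.

Our hardness proof uses arbitrary routes and exponentially large
periods. It remains open whether all flow sets on XY-routed meshes
admit a polynomial-time test with constant speedup, and how small the
constants above can be made.

\begin{thebibliography}{99}
\bibitem{sp2} N.~Ueter, G.~von der Br\"uggen, J.-J. Chen, T.~Mitra, and
V.~Venkataramani. Simultaneous progressing switching protocols for
timing predictable real-time network-on-chips. arXiv:1909.09457, 2019.
\bibitem{gang} N.~Ueter, M.~G\"unzel, G.~von der Br\"uggen, and J.-J.
Chen. Hard real-time stationary GANG-scheduling. In \emph{ECRTS}, 2021.
\bibitem{shi} Z.~Shi and A.~Burns. Real-time communication analysis
for on-chip networks with wormhole switching. In \emph{NOCS}, 2008.
\bibitem{lu} Z.~Lu, A.~Jantsch, and I.~Sander. Feasibility analysis of
messages for on-chip networks using wormhole routing. In
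\emph{ASP-DAC}, 2005.
\bibitem{chen} J.-J. Chen, G.~Nelissen, and W.-H. Huang. A unifying
response time analysis framework for dynamic self-suspending tasks. In
\emph{ECRTS}, 2016.
\bibitem{jitter} M.~G\"unzel, G.~von der Br\"uggen, and J.-J. Chen.
Tighter worst-case response time bounds for jitter-based
self-suspension analysis. In \emph{ECRTS}, 2024.
\bibitem{rispo} V.~Rispo, F.~Aromolo, D.~Casini, and A.~Biondi.
Response-time analysis of bundled gang tasks under partitioned FP
scheduling. \emph{IEEE Transactions on Computers}, 2024.
\bibitem{sun} B.~Sun, T.~Kloda, and M.~Caccamo. Strict partitioning
for sporadic rigid gang tasks. arXiv:2403.10726, 2024.
\bibitem{peres} Y.~Peres and W.~Schlag. Two Erd\H{o}s problems on
lacunary sequences: Chromatic number and Diophantine approximation.
\emph{Bulletin of the London Mathematical Society}, 42, 2010.
\bibitem{bv} D.~Badziahin and S.~Velani. Multiplicatively badly
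approximable numbers and generalised Cantor sets. \emph{Advances in
Mathematics}, 228, 2011.
\bibitem{nc} J.-Y. Le~Boudec and P.~Thiran. \emph{Network Calculus}.
Springer, 2001.
\bibitem{ks} A.~Kawamura and M.~Soejima. Simple strategies versus
optimal schedules in multi-agent patrolling. arXiv:1411.6853, 2014.
\bibitem{zuck} D.~Zuckerman. Linear degree extractors and the
inapproximability of max clique and chromatic number. \emph{Theory of
Computing}, 3, 2007.
\bibitem{cln} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Graph
products revisited: Tight approximation hardness of induced matching,
poset dimension and more. In \emph{SODA}, 2013.
\end{thebibliography}
\end{document}
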